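# Bounded-Size Equivalent Transformation of Anchored Linear Constraints in Petri Nets With Uncontrollable Transitions: Decidability and Ackermann-Hardness

Claude

*Autonomous unpublished manuscript*

*Abstract*—An equivalent transformation describes the admissible markings of a constraint $\omega\cdot m\le k$ by a logic expression of linear constraints. This work asks when the size of the expression can be kept independent of $k$. It treats arbitrary uncontrollable subnets, and disjunctions of constraints with nonnegative weights and a common bound. The specification is assumed to have an anchor: a place with the same positive weight in all its constraints, from which no uncontrollable path leads to a weighted place. First, it is proved that if the size is bounded, even with real coefficients that depend arbitrarily on $k$, then finitely many fixed expressions serve for all $k$. Second, an algorithm decides whether this happens and computes the expressions. Third, the problem is shown to be Ackermann-hard, and the least possible size can be Ackermannian, already for one constraint $m(z)\le k$ on an ordinary net. Finally, for an anchor of weight one, disjunctions are shown to suffice for all $k$ exactly when the continuous relaxation of the net decides admissibility correctly.

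## Glossary of Symbols

| | |
|---|---|
| $\mathbb N$ | $\{0,1,2,\dots\}$ |
| $N$ | the uncontrollable subnet, with places $P$ and transitions $T$ |
| $R(m)$ | the markings reachable from $m$ in $N$ |
| $W$ | a specification $\{\omega_1,\dots,\omega_n\}$ |
| $g(m)$ | $\min_i\omega_i\cdot m$ |
| $f(m)$ | the supremum of $g$ on $R(m)$ |
| $\mathcal A_k$ | the admissible-marking set for the bound $k$ |
| $s(k)$ | the least size of a logic expression for $\mathcal A_k$ |
| $X$ | $\{(m,j)\mid f(m)\ge j\}$ |
| $\sigma_Y(K)$ | the least size of an expression for $Y$ on $\{0,\dots,K\}^d$ |

## I. INTRODUCTION

A supervisor must keep a discrete event system away from states in which a buffer overflows or a resource is overused. In a Petri net model, such a requirement is usually a linear constraint $\omega\cdot m\le k$ [2]. When some transitions are uncontrollable, the supervisor has to stay within the admissible markings, from which no uncontrollable firing sequence violates the constraint. An exact description of these markings by linear constraints is called an equivalent transformation.

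Moody and Antsaklis [3] compute a constraint that is safe but may be too restrictive. Luo *et al.* [4] aim at an exact disjunction for general nets. Wang *et al.* [1] show that this method can lose admissible markings, and they repair its single step by adding complementary-marking sets. The number of conjunctions in such a set grows linearly with $k$. They leave open how to complete the transformation once these sets have appeared.

Ma, Li and Giua [5] show that an exact disjunction need not exist, and that the number of constraints can blow up, which they call inflation. Exact methods are available for subclasses, including acyclic backward-conflict-free subnets with singular constraints [5] and synchronization-free subnets [6].

For one fixed $k$ and nonnegative weights, some logic expression always exists. The admissible set is downward closed, and backward coverability computes it in elementary time [7], [8]. That computation lists minimal bad markings, whose number generally grows with $k$. Structural methods are meant to avoid this growth. The question behind them is therefore the following: *given a net and the weights, is there an equivalent transformation whose size does not depend on $k$?*

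The closest general result is that semilinearity of a reachability set is decidable [9], [10], and Ackermann-complete [12]. This does not answer the question. A semilinear description may need congruences, which are not linear constraints. Conversely, expressions of bounded size may use different coefficients for every $k$, so they are not visibly semilinear in $(m,k)$.

This paper answers the question for anchored specifications (Definition 4) with nonnegative weights. These include every single nonzero constraint on an acyclic subnet. On an arbitrary subnet, they include every single constraint with a weighted place that has no uncontrollable output transition. The contributions are as follows.

1) For an anchored specification, expressions of bounded size exist if and only if a finite template serves for all $k$. On acyclic subnets, the only alternative is growth at least linear in $k$ along a residue class (Theorem 1).

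2) An algorithm decides between these cases and computes the template (Theorem 2).

3) The decision problem is Ackermann-hard, and templates can require Ackermannian size (Theorem 3).

4) For an anchor of weight one, the specifications that can be transformed into disjunctions for all $k$ are characterized, and the property is decidable (Theorem 4).

Section II gives definitions and the results that are used. Section III treats logic expressions, and Section IV treats disjunctions. Section V gives three examples, and Section VI concludes.

## II. PRELIMINARIES

Controllable transitions have no influence on admissibility, so they are omitted. Thus $N=(P,T,\mathrm{Pre},\mathrm{Post})$ is the uncontrollable subnet, and the words *path* and *acyclic* refer to it. Self-loops and arc weights are allowed. The net is *ordinary* if all arcs have weight one. Markings are written as sums of places, and a transition $t$ is written $\mathrm{Pre}(t)\to\mathrm{Post}(t)$.

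*Definition* 1: A *specification* is a nonempty finite set $W=\{\omega_1,\dots,\omega_n\}\subseteq\mathbb N^P$. For a bound $k\in\mathbb N$, a marking is legal if $\omega_i\cdot m\le k$ for some $i$. Put
$$g(m)=\min_i\omega_i\cdot m,\qquad f(m)=\sup_{m'\in R(m)}g(m')\in\mathbb N\cup\{\infty\}.$$
The *admissible-marking set* is $\mathcal A_k=\{m\mid f(m)\le k\}$.

Firing sequences from $m$ and from $m'$ can be fired one after the other from $m+m'$. This gives the following property.

*Property* 1: $f(m+m')\ge f(m)+f(m')$. In particular, $f$ is monotone.

*Definition* 2: A *logic expression* is a Boolean combination of linear inequalities with real coefficients. Its *size* is the number of distinct inequalities in it. The least size of an expression that describes $\mathcal A_k$ on $\mathbb N^P$ is denoted by $s(k)$.

By Property 1 and Dickson's lemma, $s(k)$ is finite. An inequality changes its truth value at most once along a line, which gives the next property.

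*Property* 2: If membership in a set changes $t$ times along a sequence of points in their order on a line, then every expression that is correct at these points has size at least $t$.

*Definition* 3: A *template of period* $a\ge1$ consists of expressions $\Phi_0,\dots,\Phi_{a-1}$, built from inequalities $v\cdot m\le bj+c$ with fixed integer $v,b,c$, such that $\Phi_\rho$ describes $\mathcal A_{aj+\rho}$ for every $j\in\mathbb N$.

*Definition* 4: A place is *weighted* if some $\omega_i$ is positive on it. A place $z$ is an *anchor of weight* $a>0$ if $\omega_i(z)=a$ for all $i$, and no nonempty path leads from $z$ to a weighted place, $z$ included.

For a single nonzero constraint on an acyclic net, the last weighted place in a topological order is an anchor.

*Property* 3: If $z$ is an anchor of weight $a$, then $f(m+z)=f(m)+a$.

*Proof:* Let $P'$ and $T'$ be the places and transitions that can be reached from $z$ by nonempty paths. No place of $P'$ is weighted. Transitions outside $T'$ have no input in $P'\cup\{z\}$, and transitions in $T'$ have no output outside $P'$.

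Hence deleting the occurrences of $T'$ from a firing sequence leaves a firing sequence, and does not decrease the final value of $g$. So $f$ can be computed from sequences that avoid $T'$. Their firability does not depend on $m(z)$, and $g(m+z)=g(m)+a$. ∎

A subset of $\mathbb N^d$ is *semilinear* if it is definable in Presburger arithmetic. Call $Y\subseteq\mathbb N^d$ a *Petri set* if, for every semilinear $S$, the set $Y\cap S$ is a finite union of sets $b+Q$ of the following kind: $Q$ is a submonoid of $\mathbb N^d$, and the closure of the cone generated by $Q$ is a rational polyhedral cone. This is a consequence of Leroux's definition of the term, and it is all that we need.

*Fact* 1 (Leroux [11]; see [10, Theorem 4.4 and Proposition 3.6]): The reachability set of a marked Petri net is a Petri set.

*Fact* 2 (Hauschildt [9]; see [10]): It is decidable whether the reachability set of a marked Petri net is semilinear. If it is, a Presburger formula for it can be computed.

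A *counter system* is a finite graph whose edges increment one counter, decrement one counter, or do nothing. The counters must stay nonnegative. A configuration is written $q(c)$, and $\mathrm{Ack}$ is Ackermann's function.

*Fact* 3: (a) Deciding whether $q(0)$ reaches $q'(0)$ in a counter system is Ackermann-hard [13], [14]. (b) If it does, there is such a run of length at most $\mathrm{Ack}(n)$, where $n$ is primitive recursive in the instance [15]. (c) For every $n$, one can construct a counter system of size polynomial in $n$ that has finitely many reachable configurations and can put $\mathrm{Ack}(n)$ units on a designated counter [16].

## III. TRANSFORMATION INTO LOGIC EXPRESSIONS OF BOUNDED SIZE

### A. All Bounds in One Reachability Set

For $0\le\rho<a$, define
$$X=\{(m,j)\in\mathbb N^P\times\mathbb N\mid f(m)\ge j\},\qquad X_\rho=\{(m,j)\mid (m,aj+\rho+1)\in X\}.$$
Thus $(m,j)\in X_\rho$ if and only if $m\notin\mathcal A_{aj+\rho}$.

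*Lemma* 1: One can construct a marked Petri net $N^\circ$ whose reachability set is $X$. Every $X_\rho$ is a Petri set.

*Proof:* By Gordan's lemma, the monoid $S=\{(m,j)\in\mathbb N^P\times\mathbb N\mid j\le g(m)\}$ has a computable finite set of generators. The net $N^\circ$ has the places of $N$ and one more place for $j$, and it starts empty. It contains the reverse of every transition of $N$. For every generator of $S$, it also contains a source transition that adds this generator.

In any firing sequence of $N^\circ$, the source transitions can be moved to the front. Hence $(m,j)$ is reachable if and only if $(m',j)\in S$ for some $m'\in R(m)$. This says that $(m,j)\in X$.

Let $\iota(m,j)=(m,aj+\rho+1)$, and let $S'$ be semilinear. By Fact 1, $X\cap\iota(S')$ is a finite union of sets $b+Q$. The last coordinate of every element of $Q$ is divisible by $a$. Applying $\iota^{-1}$ therefore gives the required form of $X_\rho\cap S'$. ∎

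### B. Size of Expressions on Finite Boxes

For $Y\subseteq\mathbb N^d$, let $\sigma_Y(K)$ be the least size of an expression that agrees with $Y$ on $\{0,\dots,K\}^d$. The first lemma uses standard polyhedral arguments to decide whether congruences can be removed.

*Lemma* 2: Given a semilinear set $Y$, an algorithm either finds an expression with integer coefficients that describes $Y$, or reports correctly that $\sigma_Y(K)\ge\delta K$ for some $\delta>0$ and all large $K$.

*Proof:* By quantifier elimination, $Y$ is a Boolean combination of integer inequalities and congruences modulo some $M$. The inequalities divide $\mathbb N^d$ into the integer points of finitely many rational polyhedra. In each of them, membership in $Y$ depends only on the residue modulo $M$.

Let $\Pi$ be one of these polyhedra, and let $D$ be its recession cone. Suppose that $\dim D<\dim\Pi$. Then some integer linear form vanishes on $D$ and is not constant on $\Pi$. It is bounded on $\Pi$, so its integer values cut $\Pi$ into finitely many polyhedra of smaller dimension, without loss of integer points. By repeating this step, we may assume that $\dim D=\dim\Pi$ for every piece.

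If no piece contains both a point of $Y$ and an integer point outside $Y$, then $Y$ is a union of pieces. This is the required expression.

Otherwise, let $x\in Y$ and $y\notin Y$ be integer points of the same piece. Then $M\ge2$, and $v=y-x$ lies in the span of $D$. Choose $u\in M\mathbb Z^d$ in the relative interior of $D$, so large that $u+Mv\in D$. For integers $t\ge0$ and $0\le i\le Mt$,
$$x+tu+iv=x+\Bigl(t-\frac iM\Bigr)u+\frac iM(u+Mv)\in\Pi .$$
This point belongs to $Y$ if $i\equiv0\pmod M$, and it does not if $i\equiv1\pmod M$. Its coordinates are $O(t)$, so Property 2 gives the lower bound. All steps are effective. ∎

The next lemma is the main step. It shows that coefficients that vary with the box cannot hide a nonlinear boundary. The induction on dimension through linearizations of the sets $b+Q$ follows Leroux's method [11].

*Lemma* 3: If $Y$ is a Petri set and $\sigma_Y$ is bounded, then $Y$ is semilinear.

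*Proof:* We show by induction on $r$ that $Y\cap L$ is semilinear for every rational affine subspace $L$ of dimension $r$. The case $r=0$ is trivial. Let $r\ge1$, and let $L_0$ be the direction space of $L$. Call a subset of $L$ *thin* if finitely many proper rational affine subspaces of $L$ cover it. Interiors are taken in $L$ or $L_0$.

1) *A limiting arrangement.* For every $K$, take an expression that agrees with $Y$ on $\{0,\dots,K\}^d$ and uses a fixed number $\sigma$ of inequalities $h\le0$. Regard each $h$ as an affine function on $L$. Replace it by $-1$ if it vanishes identically on $L$, and scale it to norm one.

Along a subsequence of $K$, the Boolean function that combines the inequalities is constant, and the affine functions converge to nonzero functions $h_1,\dots,h_\sigma$. The integer zeros of each $h_i$ form a thin set, since their affine hull is rational and proper. The points where no $h_i$ vanishes are divided by their signs into finitely many open convex *cells*.

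Two points of $\mathbb N^d$ in the same cell satisfy the same inequalities for all large $K$ in the subsequence. Hence either both belong to $Y$ or neither does.

2) *Linearization.* Write $Y\cap L$ as a finite union of sets $b+Q$, as in the definition of a Petri set. If $Q$ does not span $L_0$, then $b+Q$ is thin. Otherwise, let $G=Q-Q$, which is a lattice of full rank in $L_0$, and let $C$ be the closed cone generated by $Q$. The set
$$H=b+(G\cap C)$$
is semilinear, and $b+Q\subseteq H\subseteq L\cap\mathbb N^d$. We claim that $H\setminus Y$ is thin.

3) *Proof of the claim.* Let $O$ be a cell that contains a point $x\in H\setminus Y$. By step 1, $O\cap Y=\varnothing$. It suffices to show that $H\cap O$ is thin. Let $D\subseteq C$ be the recession cone of the polyhedron $\overline O\cap(b+C)$.

Suppose that $D$ contains an interior point $u$ of $C$. Choose a finite set $Q_0\subseteq Q$ that generates the group $G$ and whose cone has $u$ in its interior. There is a vector $c\in G$ such that
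$$c+(G\cap\operatorname{cone}Q_0)\subseteq Q. \tag{1}$$
To see this, round down the coefficients of an element of $G\cap\operatorname{cone}Q_0$. The remainder is one of finitely many elements of $G$, and each of them is an integer combination of $Q_0$. So a large multiple of the sum of $Q_0$ can serve as $c$.

Choose $\varepsilon>0$ such that the ball of radius $\varepsilon$ about $x$ in $L$ lies in $O$. By Dirichlet's approximation theorem, there are arbitrarily large $t$ and vectors $\gamma\in G$ with $\|\gamma-tu\|<\varepsilon$. Since $u$ is a recession direction of $\overline O$, we have $x+\gamma\in O$.

The vector $x-b+\gamma-c$ lies in $G$, at bounded distance from $tu$. For large $t$ it therefore lies in $\operatorname{cone}Q_0$. By (1), $x+\gamma\in b+Q\subseteq Y$. This contradicts $O\cap Y=\varnothing$.

Hence the convex cone $D$ lies in the boundary of $C$, and so in a facet of $C$. Since $C$ is rational, some nonzero linear form on $L_0$ is integer-valued on $G$ and vanishes on $D$. This form is bounded on $(\overline O-b)\cap C$, because it vanishes on the recession cone. It thus takes finitely many values on $(H\cap O)-b$. So $H\cap O$ is thin, and the claim holds.

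4) *Conclusion.* Let $Z$ be a finite union of proper rational affine subspaces of $L$ that covers the thin sets $b+Q$ and all sets $H\setminus Y$. Then
$$Y\cap L=(Y\cap Z)\cup\bigcup_H(H\setminus Z).$$
The first set is semilinear by induction, and the others are semilinear by construction. ∎

### C. Existence and Computation of Templates

*Theorem* 1: Let $W$ have an anchor of weight $a$.

1) The function $s$ is bounded if and only if a template of period $a$ exists.

2) Suppose that $X$ is semilinear, which holds whenever $N$ is acyclic. If $s$ is unbounded, then there is $\delta>0$ such that $s(k)\ge\delta k$ for all large $k$ in some residue class modulo $a$.

*Proof:* Let $z$ be the anchor. For $j\le K$, Property 3 gives
$$(m,j)\in X_\rho\iff m+(K-j)z\notin\mathcal A_{aK+\rho}.$$
Substitute $m+(K-j)z$ in an expression for $\mathcal A_{aK+\rho}$ and negate it. The result is an expression in $(m,j)$ of no greater size, so
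$$\sigma_{X_\rho}(K)\le s(aK+\rho). \tag{2}$$

A template clearly bounds $s$. Conversely, let $s$ be bounded. By (2) and Lemmas 1 and 3, each $X_\rho$ is semilinear. The second outcome of Lemma 2 is excluded by (2), so $X_\rho$ has an expression with integer coefficients. Its negation is $\Phi_\rho$.

For the second part, all $X_\rho$ are semilinear. If no template exists, the second outcome of Lemma 2 occurs for some $\rho$, and (2) gives the bound. Finally, in an acyclic net the state equation characterizes reachability [17], so $X$ is Presburger definable. ∎

**Algorithm 1:** Computation of a template

**Input:** A net $N$, a specification $W$, and a period $a$.

**Output:** A template of period $a$, or "none".

1) Construct $N^\circ$ by Lemma 1.
2) **if** its reachability set $X$ is not semilinear (Fact 2) **then return** "none".
3) **for** $\rho=0,\dots,a-1$ **do**
4) &emsp;Apply Lemma 2 to $X_\rho$.
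5) &emsp;**if** an expression is found **then** let $\Phi_\rho$ be its negation, **else return** "none".
6) **end for**
7) **return** $\Phi_0,\dots,\Phi_{a-1}$.

*Theorem* 2: Algorithm 1 terminates on every input, and it returns a template of period $a$ if and only if one exists. If $W$ has an anchor of weight $a$, it therefore decides whether $s$ is bounded.

*Proof:* Termination, and the correctness of a returned template, follow from Fact 2 and Lemmas 1 and 2.

Suppose that a template exists. Then every $X_\rho$ is semilinear and has bounded $\sigma_{X_\rho}$. The set $X$ is the union of $\mathbb N^P\times\{0\}$ and affine images of the sets $X_\rho$, so it is semilinear too. Hence neither Step 2 nor Step 5 returns "none". The last statement follows from Theorem 1. ∎

*Remark:* For an anchored specification, the answer "none" rules out every method of bounded-size equivalent transformation. No order of transitions, choice of coefficients, or simplification of complementary-marking sets can then succeed.

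### D. Cost of the Transformation

Each single set $\mathcal A_k$ can be computed in elementary time. Treating all $k$ at once is much harder. The reason is that losing no token at all is an exact reachability condition.

*Theorem* 3: Consider ordinary nets whose transitions preserve the number of tokens, with the single constraint $m(z)\le k$, where $z$ has no output transition.

1) Deciding whether $s$ is bounded is Ackermann-hard under primitive recursive reductions.

2) There are such nets, of size polynomial in $n$, for which $s$ is bounded but $\sup_k s(k)\ge\mathrm{Ack}(n)$.

*Proof:* 1) *Preparation.* Start with an instance of the problem in Fact 3(a), and take $n$ from Fact 3(b). Build a counter system with three phases. The first fills a fuel counter as in Fact 3(c). The second simulates the instance and pays one unit of fuel per step. The third is entered from the final state of the instance, and can decrement the fuel and the counters of the first phase.

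This system has finitely many reachable configurations. It reaches its last state with all counters zero if and only if the instance is positive. Reverse all its edges. We obtain a counter system $V$, with states $q_0,q_f$ and counters $c_1,\dots,c_d$, such that
$$B=\{q(c)\mid q(c)\text{ reaches }q_f(0)\}$$
is finite, and the instance is positive if and only if $q_0(0)\in B$.

2) *The net.* Its *control places* are the states of $V$ and four new places $o_0,o_1,r,r'$. Its other places are $c_1,\dots,c_d,u,e,z$. Its transitions are the following, where $i$ ranges over the counters.

- For each edge of $V$ from $q$ to $q'$, one transition: $q+u\to q'+c_i$ if the edge increments $c_i$; $q+c_i\to q'+u$ if it decrements $c_i$; and $q\to q'$ otherwise.
- $u\to z$ and $q_f\to z$.
- $o_0+e\to o_1+z$, $\;o_1+e\to o_0+z$, $\;o_1+c_i\to o_0+c_i$, and $o_0\to q_0$.
- $q\to r$ for every control place $q\ne r$; also $r\to r'$, $\;r+c_i\to r+z$, and $r+e\to r+z$.
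- $r+r'\to q_f+z$ and $r+q_f\to q_f+z$.

The net has the stated form. Let $|m|$ be the total number of tokens, so that $f(m)\le|m|$.

3) *The value of $f$.* Let $\tau$ be the number of tokens in control places.

If $\tau=0$, only $u\to z$ can fire, and $f(m)=m(z)+m(u)$.

If $\tau\ge2$, move all control tokens to $r$, and empty $u$, $e$ and the counters into $z$. Then move one control token to $r'$, and use the last two transitions and $q_f\to z$. This shows that $f(m)=|m|$.

If $\tau=1$, moving the control token to $r$ shows that $f(m)\ge|m|-1$. Call $m$ *perfect* if $f(m)=|m|$. A lone control token cannot leave $\{r,r'\}$. So it can enter $z$ only through $q_f$, without having visited $r$ or $r'$. At that moment $e$ and all counters must be empty, since they cannot be changed afterwards.

For $q(c)\in B$, let $\beta(q,c)$ be the least number of tokens in $u$ with which some run from $q(c)$ to $q_f(0)$ can be simulated. Let $c$ be the vector of counter values in $m$. The perfect markings are exactly the following.

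- The control token is in a state $q$ of $V$, with $q(c)\in B$, $m(u)\ge\beta(q,c)$ and $m(e)=0$.
- The control token is in $o_b$, with $q_0(c)\in B$ and $m(u)\ge\beta(q_0,c)$, and either $c\ne0$ or $m(e)\equiv b\pmod 2$.

In the second case, a nonzero counter removes the parity condition because it enables $o_1+c_i\to o_0+c_i$.

4) *Hardness.* Suppose that $q_0(0)\notin B$. Then the parity condition never arises. Since $B$ is finite, the perfect markings are described by one logic expression. The formulas for $f$ in step 3 then give a template of period one.

Suppose that $q_0(0)\in B$, and put $\beta=\beta(q_0,0)$. The markings
$$o_0+\beta u+\nu e+(k-\beta-\nu)z,\qquad 0\le\nu\le k-\beta,$$
are collinear, and each has $k+1$ tokens. Such a marking is admissible exactly when it is not perfect, that is, when $\nu$ is odd. By Property 2, $s(k)\ge k-\beta$.

Thus $s$ is bounded exactly for the negative instances. The class of Ackermannian problems is closed under complement, so the first assertion follows.

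5) *Size.* In step 1, use the given $n$, and replace the last two phases by a state $q$ with the following loops. One loop takes a unit of fuel and adds two units to a new counter $c_1$. The others decrement the fuel or a counter of the first phase. Let $q_0$ be an isolated state.

After reversal, $B$ is finite and $q_0(0)\notin B$, so $s$ is bounded. Moreover, $q(\nu,0,\dots,0)$ belongs to $B$ for every even $\nu\le2\,\mathrm{Ack}(n)$, and for no odd $\nu$. Let $\beta$ be the largest of the numbers $\beta(q,c)$. For large $k$, admissibility alternates along the markings
$$q+\beta u+\nu c_1+(k-\beta-\nu)z,\qquad 0\le\nu\le2\,\mathrm{Ack}(n).$$
Property 2 gives the second assertion. ∎

*Remark of Section III:* For anchored specifications, a complete method of bounded-size transformation exists, but no complete method runs in primitive recursive time. In particular, efficiently computable priority rules such as those of [1] cannot lead to a method that is both complete and efficient.

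## IV. TRANSFORMATION INTO DISJUNCTIONS

The methods of [4] and [5] aim at disjunctions. This section determines when that form is sufficient, that is, when the conjunctions introduced in [1] can be avoided.

In the *continuous relaxation* of $N$, markings are nonnegative real vectors. A transition $t$ may fire by any real amount $\alpha\ge0$ with $\alpha\,\mathrm{Pre}(t)\le m$. Only finite firing sequences are considered.

*Fact* 4: Coverability in continuous Petri nets is decidable in polynomial time [18]. Their reachability relation is effectively definable in linear real arithmetic [19].

### A. A Given Specification

Condition 2 below is the Petri net counterpart of the integer rounding property of Baum and Trotter [20].

*Theorem* 4: Let $W$ have an anchor of weight one. The following conditions are equivalent.

1) For every $k$, the set $\mathcal A_k$ is described by a finite disjunction of linear inequalities.

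2) For every marking $m$ and all integers $K,j\ge1$, if $f(Km)\ge Kj$ then $f(m)\ge j$.

3) For all $m$ and $k$, we have $m\notin\mathcal A_k$ if and only if the continuous relaxation can reach from $m$ a marking $m'$ with $g(m')\ge k+1$.

It is decidable whether these conditions hold. If they do, the disjunctions can be chosen with nonnegative integer weights, a template of period one exists, and admissibility can be tested in time polynomial in the binary encoding of $N$, $W$, $m$ and $k$.

*Proof:* 1) ⇒ 2). Let $z$ be the anchor, and put $k=Kj-1$. The markings $Km$ and $Kj\,z$ are not in $\mathcal A_k$. The points that violate a disjunction of linear inequalities form a convex set. Hence the marking
$$\frac1K(Km)+\Bigl(1-\frac1K\Bigr)Kj\,z=m+(K-1)j\,z$$
is not in $\mathcal A_k$ either. By Property 3, $f(m)+(K-1)j\ge Kj$, so $f(m)\ge j$.

2) ⇒ 1). Let $U=\mathbb N^P\setminus\mathcal A_k$. There is nothing to prove if $U$ is empty. Otherwise $U$ is upward closed and has finitely many minimal elements. Its convex hull is therefore a rational polyhedron, defined by inequalities $y\cdot m\ge c$ with $y\in\mathbb N^P$ and $c\in\mathbb Z$.

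Every integer point $m$ of this hull is a rational convex combination of points of $U$. So $Km$ is a sum of $K$ elements of $U$, for some $K$. Property 1 gives $f(Km)\ge K(k+1)$, and condition 2 gives $m\in U$. Thus $\mathcal A_k$ is the disjunction of the constraints $y\cdot m\le c-1$. This implication does not use the anchor.

2) ⇔ 3). It suffices to show that the relaxation reaches $g\ge j$ from $m$ if and only if $f(Km)\ge Kj$ for some $K\ge1$. A discrete firing sequence from $Km$ can be fired from $m$ with all amounts equal to $1/K$.

Conversely, fix the sequence of transitions of a continuous run. The conditions on its amounts, including $g\ge j$ at the end, form a rational system of linear inequalities. Hence the amounts can be chosen rational. Multiplying by a common denominator $K$ gives a discrete firing sequence from $Km$.

For the remaining assertions, apply Fact 4 and eliminate quantifiers over the reals. This turns the continuous condition in 3) into a computable logic expression $\Psi(m,k)$ with integer coefficients. If condition 3 holds, then $\neg\Psi$ is a template.

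To decide condition 3, apply Fact 2 to $X$. If $X$ is not semilinear, the condition fails. Otherwise, check in Presburger arithmetic whether $\Psi(m,k)$ is equivalent to $(m,k+1)\in X$.

Finally, add places $d_1,\dots,d_n$ and a transition $p\to\sum_i\omega_i(p)d_i$ for each $p\in P$. The new transitions can always be postponed to the end of a run. So the continuous condition says that $(k+1)\sum_i d_i$ is coverable in the extended continuous net, which can be tested in polynomial time by Fact 4. ∎

### B. All Constraints on a Given Net

For a single weight vector $\omega$, write $f_\omega$ for $f$. Let $\bar f_\omega(m)$ be the supremum of $\omega\cdot m'$ over the markings $m'$ reachable from $m$ in the continuous relaxation.

*Corollary* 1: Suppose that some place $z$ has no uncontrollable input or output transition. Every constraint $(\omega,k)$ with $\omega\in\mathbb N^P$ can be transformed equivalently into a disjunction if and only if $f_\omega=\bar f_\omega$ for every $\omega$.

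*Proof:* If $f_\omega=\bar f_\omega$, then $f_\omega(Km)\le K\bar f_\omega(m)=Kf_\omega(m)$. So condition 2 of Theorem 4 holds, and it implies condition 1.

Conversely, $z$ contributes equally to both functions, so we may assume that $\omega(z)=m(z)=0$. Multiply $\omega$ by a positive integer $M$, and give $z$ weight one. Theorem 4 shows that $Mf_\omega(m)\ge j$ for every integer $j<M\bar f_\omega(m)$. Letting $M$ grow gives $f_\omega(m)\ge\bar f_\omega(m)$. The opposite inequality always holds. ∎

*Remark of Section IV:* The equality in Corollary 1 holds, for example, for acyclic nets with a totally unimodular incidence matrix. There the linear program given by the state equation has the same value as its integer version [21], and every integer solution can be fired [17].

## V. EXAMPLES

**Example 1:** Consider the single step illustrated after Theorem 10 of [1], with an arbitrary bound $k$. The two weighted sums are
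$$\alpha=m(p_1)+m(p_3),\qquad \beta=m(p_1)+m(p_2)+m(p_4),$$
and the transition is $p_4\to p_3$. Then
$$f(m)=\max_{0\le\lambda\le m(p_4)}\min(\alpha+\lambda,\ \beta-\lambda)=\min\Bigl(\alpha+m(p_4),\ \beta,\ \Bigl\lfloor\frac{\alpha+\beta}2\Bigr\rfloor\Bigr),$$
where $\lambda$ is an integer. Hence $\mathcal A_k$ is described by
$$\alpha+m(p_4)\le k\ \ \vee\ \ \beta\le k\ \ \vee\ \ \alpha+\beta\le2k+1.$$
One constraint replaces the entire complementary-marking set, for every $k$.

**Example 2:** Take the transitions $p_1\to p_2$ and $p_1+p_2+p_3\to p_1+p_2+p_4$, with the constraint $m(p_4)\le k$. The places $p_1$ and $p_2$ can become marked together exactly when $m(p_1)\ge1$ and $m(p_1)+m(p_2)\ge2$. So a template is
$$m(p_3)+m(p_4)\le k\ \vee\ \bigl(m(p_4)\le k\wedge(m(p_1)\le0\vee m(p_1)+m(p_2)\le1)\bigr).$$
However, $f(p_1+p_3)=0$ and $f(2p_1+2p_3)=2$. By Theorem 4, disjunctions do not suffice here.

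**Example 3:** Take the acyclic net with transitions
$$p_1+p_2\to p_4,\qquad p_2+p_3\to p_4,\qquad p_1+p_3\to p_4,$$
an isolated place $p_5$, and the constraint $2m(p_4)+m(p_5)\le k$. At the marking $\nu(p_1+p_2+p_3)+(k+1-3\nu)p_5$, where $3\nu\le k+1$, we have
$$f=2\lfloor3\nu/2\rfloor+k+1-3\nu .$$
This marking is admissible exactly when $\nu$ is odd, so $s(k)\ge\lfloor(k+1)/3\rfloor$. This is inflation of the kind observed in [5], and no Boolean combination of constraints avoids it.

## VI. CONCLUSION

For anchored specifications with nonnegative weights, on arbitrary uncontrollable subnets, it is decidable whether an equivalent transformation of bounded size exists. When it does, it is given by a computable template. The problem is Ackermann-hard, so restrictions are necessary for any efficient method. For an anchor of weight one, disjunctions suffice for all bounds exactly when the continuous relaxation gives the correct admissible markings.

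Two questions are not settled here. Without an anchor, Algorithm 1 still decides whether a template of a given period exists, but we have not proved that bounded size implies a template. When $X$ is not semilinear, Theorem 1 shows that $s$ is unbounded for anchored specifications, but it gives no rate of growth.
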